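# What a Noise Sample Is Worth in Deconvolution on the Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—We observe $n$ copies of $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative, and $n_0\ge n$ further copies of $Y$. The law of $Y$ is arbitrary apart from a bounded moment of order $p>0$. We ask how many observations with *known* noise these two samples can replace, simultaneously for every such law. For quadratic risk on exponentially weighted Laguerre–Sobolev balls of index $s>1$, the answer is
$$n_{\rm eff}=\min\Big\{n,\ \big(n\,n_0^{3p/(p+1)}\big)^{1/4},\ \big(n\,n_0^2\big)^{p/(3p+2)}\Big\}.$$
An estimator depending only on $p$ and on the ball attains, up to logarithms, the known-noise minimax risk for $n_{\rm eff}$ observations. No estimator does so for $n^\varepsilon n_{\rm eff}$ observations when $n_0=n^\gamma$ with $\gamma<1+1/p$. For instance, under a variance bound, two samples of size $n$ are worth $n^{3/4}$ observations. Above the threshold $n_0=n^{1+1/p}$, ignorance of the noise law has asymptotically no cost, for every bounded loss and every class of densities of uniformly bounded variation. This threshold is also sharp on the usual Laguerre–Sobolev balls of index $s>2p+1$.

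**Keywords:** convolution model, unknown operator, nonnegative random variables, Laguerre basis, random matrix, instrumental variables, minimax lower bounds.

**Mathematics Subject Classification:** primary 62G07; secondary 62C20, 62B15.

## 1. INTRODUCTION

Let $Z_i=X_i+Y_i$, $i=1,\dots,n$, where the $X_i$ have density $f$, the $Y_i$ have law $g$, and all these variables are independent and nonnegative. The target is $f$. The law $g$ is unknown and is seen only through an independent sample $Y'_1,\dots,Y'_{n_0}$. We study how large $n_0$ must be for this sample to replace the knowledge of $g$, and what is lost when it is smaller.

For Fourier methods, Neumann [20] showed that estimating $g$ leaves the usual risk bound unchanged when $n_0\ge n$. Minimax and adaptive results followed in [6, 8, 14, 15, 17]. On the half-line, Mabon [18] introduced a Laguerre estimator for known $g$. Comte and Mabon [7] treated unknown $g$ by inverting an empirical matrix; see also [23]. They recover their known-noise rate when $n_0\ge n^{3/2}$, and they leave open lower bounds and survival function estimation.

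These works compare with the risk bound of a particular known-noise estimator, or with minimax rates under a prescribed decay of the transform of $g$. We compare with the *best estimator that knows $g$*, separately for every $g$. The noise may have atoms, its transform may vanish, and its smoothness is arbitrary. No formula for the known-noise rate is needed. This matters, because that rate is already delicate when the transform has zeros [4].

We prove three results for noise laws with a bounded moment of order $p$.

- Let $n_0\ge n$ and let $f$ range over an ellipsoid satisfying the envelope and continuity conditions (A1)–(A2) below. One estimator attains, for every $g$ and up to logarithms, the known-noise minimax risk for $n_{\rm eff}$ observations (Theorem 3.1). This covers the density, the survival function and point values.
- For density estimation on weighted Laguerre–Sobolev balls, the exponent of $n_{\rm eff}$ cannot be improved below the threshold $n_0=n^{1+1/p}$ (Theorem 3.2). In particular, $n_0=n$ is not enough for any finite $p$.
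- Above this threshold, substituting the empirical noise law in a minimax procedure loses asymptotically nothing, for all bounded losses and all classes of uniformly bounded variation (Theorem 4.2).

The proofs use several ideas from elsewhere. Using one part of a sample as an instrument for another goes back to [2] and is applied to unpaired data in [22]. The duality between linear estimators and priors on ellipsoids is that of [16, 21]. Gerber and Polyanskiy [11] found a trade-off between real and simulated samples in testing two hypotheses, which is the closest analogue of our formula that we know. Our weights and our lower bound adapt the flattening and masking devices of discrete distribution testing [3, 9]. Parametric convergence of an empirical measure smoothed by a fixed Gaussian kernel is studied in [13].

The main new tool is Lemma 6.1. It bounds the error of the empirical convolution operator along the range of the true one, with no dimension factor, and it relies on the one-sidedness of the model.

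Section 2 defines the classes and the estimator. Section 3 gives the upper and lower bounds, Section 4 treats general losses, and Section 5 lists what remains open. The proofs are in Section 6, and the classical results they use are stated in Section 7.

## 2. ESTIMATION PROCEDURE

### 2.1. Model, Assumptions and Notation

Fix $p>0$ and $M\ge2$. Let $\mathcal G_p$ be the set of all probability laws $g$ on $\mathbb R^+$ with $\int y^p\,g(dy)\le M$. Functions on $\mathbb R^+$ are extended by zero to $\mathbb R$, and $\star$ denotes convolution. We write $|\cdot|$ for the norm of $\ell^2$, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ for the operator and Frobenius (Hilbert–Schmidt) norms.

Put $f_0(x)=e^{-x}\mathbf 1_{x\ge0}$. Let $\psi:\mathbb R^+\to\ell^2$ be measurable and satisfy, for some $B\ge1$,

**(A1)** $\int\psi=0$ and $|\psi(x)|\le Bf_0(x)$ for all $x$;

**(A2)** $\int_0^\infty|\psi(x)-\psi(x-t)|^2e^x\,dx\le B^2t$ for $0<t\le1$.

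The associated ellipsoid consists of the densities
$$f_c=f_0+\langle c,\psi\rangle,\qquad c\in\mathcal C=\{c\in\ell^2:\ |c|\le1,\ f_c\ge0\}.$$

The target is $\Theta c$, where $\Theta\neq0$ is a bounded linear map from $\ell^2$ to a separable Hilbert space. Up to a known additive term, this includes $f_c$ in $\mathbb L^2(\mathbb R^+)$, its survival function in $\mathbb L^2(\mathbb R^+)$, and the value of either at a point. The known-noise minimax risk is
$$R_m(g)=\inf_{\hat\theta}\sup_{c\in\mathcal C}\mathbb E\|\hat\theta-\Theta c\|^2,$$
where $\hat\theta$ may depend on $g$ and on $\lceil m\rceil$ observations from $f_c\star g$. We use the same notation for the minimax mean integrated squared error (MISE) over other classes.

### 2.2. Laguerre Basis and Spaces

Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, be the orthonormal Laguerre basis of $\mathbb L^2(\mathbb R^+)$. We use three classes of densities:

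- the Laguerre–Sobolev ball $W^s(L)$ of [7], defined by $\sum_kk^s\langle f,\varphi_k\rangle^2\le L$;
- the weighted ball $W^s_e(L)$, made of the densities $f_0\,(1+\sum_{k\ge1}b_k\varphi_k)$ with $\sum_kk^sb_k^2\le L$;
- the set $BV(V)$ of densities whose total variation on $\mathbb R$ is at most $V$.

**Lemma 2.1.** *Let $s>1$. Then $W^s_e(L)$ is an ellipsoid satisfying* (A1)–(A2)*. Both $W^s(L)$ and $W^s_e(L)$ are contained in some $BV(V)$. On $W^s(L)$, one has $\int_t^\infty f\le Ct^{-(s-1)/2}$ for $t\ge1$. The constants depend only on $s$ and $L$.*

### 2.3. The Estimator

Let $n_0\ge n$ and
$$n_{\rm eff}=\min\{n,\nu_1,\nu_2\},\qquad \nu_1=\big(n\,n_0^{3p/(p+1)}\big)^{1/4},\qquad \nu_2=(n\,n_0^2)^{p/(3p+2)}.\tag{2.1}$$
We keep at most $\lceil n^{1+1/p}\rceil$ noise observations, which does not change $n_{\rm eff}$. Set
$$\ell=\log n,\qquad \nu=n_{\rm eff}/\ell^8,\qquad\lambda=1/\nu,\qquad D=\nu^{1/p}.$$

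Form $k=\lceil8\ell\rceil$ disjoint blocks of data. Each contains $n_1=\lfloor n/(4k)\rfloor$ of the $Z_i$ and four noise samples of size $N=\lfloor n_0/(4k)\rfloor$. Within a block, let $\hat g_0,\dots,\hat g_3$ be the four empirical noise laws, and proceed as follows.

*Weights.* Define
$$\kappa(z)=1+\frac{\nu\ell^2(1+z)}N,\qquad \omega(z)=\frac{\kappa(z)}{f_0\star\hat g_0(z)+\ell/N}\,\mathbf 1_{[0,D]}(z).\tag{2.2}$$

*Instrumental equation.* With $\hat a_j=\psi\star\hat g_j$ for $j=1,2$, let
$$\hat S=\int\hat a_1\,{}^t\hat a_2\,\omega,\qquad \hat b=\frac1{n_1}\sum_i(\omega\hat a_1)(Z_i)-\int\omega\,\hat a_1\,(f_0\star\hat g_3).$$
The two factors of $\hat S$ come from independent samples, so their sampling errors do not bias it. Put $\hat Q=\lambda I+(\hat S+\hat S^*)/2$. If $\hat Q\succeq\lambda I/2$ fails, the block returns $0$. Otherwise $\lambda I+\hat S$ is invertible, and we set $\hat c=(\lambda I+\hat S)^{-1}\hat b$.

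*Filter.* For a positive invertible $Q$ and a Hilbert–Schmidt map $\Pi$ into the target space, define
$$\Psi(Q,\Pi)=\|\Pi-\Theta\|_{\rm op}^2+\lambda\|\Pi Q^{-1/2}\|_{\rm F}^2,\qquad\Psi(Q)=\inf_\Pi\Psi(Q,\Pi)>0.$$
Let $\hat\Pi$ be the first term of a fixed dense sequence for which $\Psi(\hat Q,\hat\Pi)\le2\Psi(\hat Q)$. The block returns $\hat\Pi\hat c$.

The blocks are combined by the median device of [19]. For each output, take the smallest ball centred at it that contains more than half of the outputs. Select an output for which this ball has least radius. Its projection on the centred ball of radius $\|\Theta\|_{\rm op}$ is our estimator $\tilde\theta$.

## 3. STUDY OF THE QUADRATIC RISK

### 3.1. Upper Bound

**Theorem 3.1.** *Assume* (A1)–(A2)*. There are $C$ and $n_*$, depending only on $(B,p,M)$, such that for all $n_0\ge n\ge n_*$, all $g\in\mathcal G_p$ and all $m\ge\nu$,*
$$\sup_{c\in\mathcal C}\mathbb E\|\tilde\theta-\Theta c\|^2\le C\,\frac m\nu\,R_m(g).$$
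*In particular, the maximal risk is at most $C(\log n)^8R_{n_{\rm eff}}(g)$.*

The right-hand side is the optimal risk for the actual noise law. Thus $\tilde\theta$ adapts to whatever ill-posedness $g$ produces.

### 3.2. Lower Bound

**Theorem 3.2.** *Let $n_0=\lceil n^\gamma\rceil$ with $1\le\gamma<1+1/p$, and let $L>0$. Consider the MISE in either of the following cases:*

(i) *$\mathcal F=W^s_e(L)$ with $s>1$, and $\bar\nu=n_{\rm eff}$;*

(ii) *$\mathcal F=W^s(L)$ with $s>2p+1$, and $\bar\nu=\nu_2$.*

*For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. For every $\eta>0$ and all large $n$, there is a set $\mathcal G\subset\mathcal G_p$ of laws with densities bounded by an absolute constant such that*
$$\sup_{g\in\mathcal G}R_{n^\varepsilon\bar\nu}(g)\le n^{-\varepsilon'},\qquad \inf_{\hat f}\ \sup_{g\in\mathcal G,\,f\in\mathcal F}\mathbb P\big(\|\hat f-f\|^2\ge n^{-\eta}\big)\ge\frac13.$$
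*The infimum is over all estimators based on the two samples.*

Here $\eta$ is arbitrarily small and $\varepsilon'$ does not depend on it. So, on $\mathcal G$, a polynomial rate is available from $n^\varepsilon\bar\nu$ observations with known noise, while the two samples do not even give the rate $n^{-\eta}$.

### 3.3. Examples and Comparison with Earlier Conditions

We have $n_{\rm eff}=n$ exactly when $n_0\ge n^{1+1/p}$. Below this threshold, $n_{\rm eff}=\nu_2$ if $p\le2$, and $n_{\rm eff}=\nu_1$ if $p\ge2$. For equal sample sizes,
$$n_{\rm eff}=n^{3p/(3p+2)}\quad(p\le2),\qquad n_{\rm eff}=n^{(4p+1)/(4p+4)}\quad(p\ge2).$$

For $p=2$ the threshold is $n^{3/2}$. The same number appears in [7], but for a different reason: there it is a sufficient condition for one estimator and for regular noise.

Theorem 3.2 does not contradict the Fourier condition $n_0\ge n$ of [20]. In our construction, the tail of $g$ contains many narrow peaks of small mass. A statistician who knows their positions obtains nearly uncontaminated copies of $X$. The known-noise Fourier estimator does not single out these observations, so it is a weaker benchmark.

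## 4. ARBITRARY LOSSES ABOVE THE THRESHOLD

Write $H^2(u,v)=\int(\sqrt u-\sqrt v)^2$. Let $\hat g$ be the empirical law of the whole noise sample, and put
$$J(g)=\sum_{j\ge0}\min\{1,\ n_0\,g([j,j+1))\}\ge1.$$
For integers $T\ge 1$ we have $J(g)\le T+n_0\,g([T,\infty))$. Hence $J(g)$ is $O(1)$ for bounded noise, $O(\log n_0)$ for exponential tails, and $O(n_0^{1/(p+1)})$ on $\mathcal G_p$.

**Proposition 4.1.** *There is an absolute constant $C$ such that, for every law $g$,*
$$\mathbb E\sup_{f\in BV(V)}H^2(f\star\hat g,f\star g)\le C(1+V)\frac{J(g)}{n_0}.$$

**Theorem 4.2.** *Let $\mathcal F\subset BV(V)$. Consider any decision problem about $f\in\mathcal F$ with loss in $[0,1]$, and let $\mathcal R_n(g)$ be its minimax risk from $n$ observations with known $g$. There is a rule based on the two samples whose maximal risk over $\mathcal F$ is, for every law $g$, at most*
$$\mathcal R_n(g)+C\sqrt{(1+V)\,nJ(g)/n_0},$$
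*where $C$ is an absolute constant.*

The loss may depend on $n$, so tests and truncated normalized losses are covered. The remainder tends to zero if $n_0/n\to\infty$ for bounded noise, and if $n_0/(n\log n)\to\infty$ for the Gamma noises of [7].

**Corollary 4.3.** *Let $\mathcal F$ be as in Theorem* 3.2 *and let $n_0=\lceil n^\gamma\rceil$, $\gamma\ge1$. If $\gamma>1+1/p$, the excess over $\mathcal R_n(g)$ can be made to tend to zero, uniformly over $\mathcal G_p$ and over losses in $[0,1]$. If $\gamma<1+1/p$, then for all large $n$ there is such a loss for which every rule has excess at least $1/4$ at some $g\in\mathcal G_p$.*

## 5. CONCLUDING REMARKS

Over a moment class, the guaranteed value of a noise sample is set by the tail of the noise, with a change of regime at $p=2$. The least favourable laws in Theorem 3.2 depend on $n$, and a particular law may need a much smaller noise sample.

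Several questions are not settled here. The estimator of Section 2.3 uses $p$ and the ellipsoid, and we have not optimized the logarithmic factor. We do not treat $n_0<n$. On the unweighted balls $W^s(L)$ with $s>2p+1$ we locate the threshold, but Theorem 3.1 does not apply, since these balls have no exponential envelope.

## 6. PROOFS

We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on the fixed parameters of the statement being proved. In Sections 6.2 and 6.3, $n$ is large.

### 6.1. Proof of Lemma 2.1

Take $\psi_k=\sqrt L\,k^{-s/2}f_0\varphi_k$ for $k\ge1$. Condition (A1) follows from $\varphi_k\perp\varphi_0$ and $|\varphi_k|\le\sqrt2$. The Fourier transform of $\varphi_k$ has squared modulus $2/(1+\xi^2)$, so $\langle\varphi_k,\varphi_k(\cdot-t)\rangle=e^{-t}$. Hence $\|\varphi_k-e^t\varphi_k(\cdot-t)\|^2=e^{2t}-1$, which gives (A2).

We next use the classical identities [1, Ch. 22]
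$$\varphi_k'=-\varphi_k-2\sum_{j<k}\varphi_j,\qquad 2x\varphi_k=(2k+1)\varphi_k-(k+1)\varphi_{k+1}-k\varphi_{k-1},$$
$$\mathcal D\varphi_k:=-(x\varphi_k')'+x\varphi_k=(2k+1)\varphi_k.\tag{6.1}$$
For $u$ in the span of $\varphi_0,\dots,\varphi_{m-1}$, they give $\|u'\|\le2m\|u\|$, $\|xu\|\le2m\|u\|$ and $\int xu'^2\le2m\|u\|^2$. Therefore
$$\int(m^{-1}+x+m^{-3}x^2)\,u'^2\le22m\|u\|^2.$$
By the Cauchy–Schwarz inequality, the total variation of $u$ is $\lesssim\sqrt{m\log(2m)}\,\|u\|$. In the same way, $\|u\|_1\lesssim\sqrt m\,\|u\|$, and $\int_t^\infty|u|\lesssim m^rt^{1/2-r}\|u\|$ for a fixed integer $r>s/2$.

Now split the Laguerre expansion into dyadic blocks. The block of order $m=2^j$ has norm $\lesssim m^{-s/2}$. The total variations are summable because $s>1$, which proves both inclusions. For the tail, use the last bound when $m\le t$ and the $\mathbb L^1$ bound when $m>t$. □

### 6.2. Proof of Theorem 3.1

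We work within one block until the last step. Put $h_0=f_0\star g$ and $a=\psi\star g$. Then
$$f_c\star g=h_0+\langle c,a\rangle,\qquad|a|\le Bh_0,\qquad\int_t^\infty h_0\lesssim t^{-p}.$$

**6.2.1. The weights.** The function $f_0$ is a probability mixture of indicators of intervals. By Theorem 7.1, with probability $1-o(1)$,
$$f_0\star\hat g_0+\ell/N\asymp h_0+\ell/N\quad\text{on }\mathbb R^+.$$
We condition on a value of $\hat g_0$ in this event. With $\bar\kappa=\kappa(D)$, we then have on $[0,D]$
$$\omega h_0\lesssim\kappa\min(1,Nh_0)\le\bar\kappa,\qquad\frac1{\omega(z)}\lesssim h_0(z)+\frac1{\nu\ell(1+z)}.\tag{6.2}$$

We claim that
$$\nu\bar\kappa\lesssim n_1\ell^{-6},\qquad\nu^2\int(\omega h_0)^2\lesssim n_1N/\ell.\tag{6.3}$$
Let $T=N^{1/(p+1)}$. Each term of the minimum in (2.1) has total degree at most one in $(n,n_0)$. Passing to $(n_1,N)$ thus costs a factor $\lesssim\ell$, and
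$$\nu\le n_1\ell^{-6},\qquad\nu^4T^3\le n_1N^3\ell^{-6},\qquad\nu^{3+2/p}\le n_1N^2\ell^{-18}.\tag{6.4}$$
The first and third inequalities give $\nu^{2+1/p}\le n_1N\ell^{-12}$, which proves the first part of (6.3). The first two give $\nu^2T\le n_1N\ell^{-6}$.

Next, $\int\min(1,Nh_0)\lesssim T$. The integral of $(1+z)^2\min(1,Nh_0)$ over $[t,2t]$, $t\ge1$, is $\lesssim\min(t^3,Nt^{2-p})$. For $t\le D$ this is at most $T^3+ND^{2-p}$. Summing over dyadic $t$ yields
$$\int(\omega h_0)^2\lesssim T+\ell^5\frac{\nu^2}{N^2}\big(T^3+ND^{2-p}\big).$$
Since $\nu^4D^{2-p}=\nu^{3+2/p}$, the second part of (6.3) follows from (6.4).

**6.2.2. A dimension-free bound.** Let $\mathbb H=\mathbb L^2([0,D],\omega\,dz)$. Define $A,E_j:\ell^2\to\mathbb H$ by $Ac=\langle c,a\rangle$ and $E_jc=\langle c,\hat a_j-a\rangle$. Put
$$S=A^*A,\qquad Q=\lambda I+S,\qquad W=AQ^{-1/2}.$$
Then $\|W\|_{\rm op}\le1$ and $\hat S=(A+E_1)^*(A+E_2)$.

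Define $\mathcal L:\mathbb H\to\mathbb L^2(g;\ell^2)$ by
$$\mathcal Lv(y)=\int\psi(z-y)\,\omega(z)v(z)\,dz.$$
By the Cauchy–Schwarz inequality and (6.2),
$$\|\mathcal Lv\|^2\le B^2\int h_0\omega^2v^2\lesssim\bar\kappa\|v\|_{\mathbb H}^2.\tag{6.5}$$
The vector $E_j^*v$ is the centred empirical mean of $\mathcal Lv$. So, for any Hilbert–Schmidt map $G$ into $\mathbb H$ that is independent of $\hat g_j$,
$$\mathbb E\|E_j^*G\|_{\rm F}^2\le N^{-1}\,\mathbb E\|\mathcal LG\|_{\rm F}^2.\tag{6.6}$$

**Lemma 6.1.** *One has $\|\mathcal LW\|_{\rm F}^2\lesssim\ell^5\bar\kappa$.*

*Proof. Step 1: shifts.* The function $e^z(f_0\star\hat g_0)(z)$ is nondecreasing, and $e^{-z}\kappa(z)$ is nonincreasing. Hence
$$\omega(z+t)\le e^{2t}\omega(z),\qquad z,t\ge0.\tag{6.7}$$
The right shift $\tau_tv=v(\cdot-t)$ therefore has norm at most $e^t$ on $\mathbb H$. We show that
$$\|\mathcal L(\tau_t-I)\|_{\rm op}^2\lesssim t\ell\bar\kappa,\qquad0<t\le1.\tag{6.8}$$

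The vector $\mathcal L(\tau_t-I)v(y)$ is the integral over $z\in[0,D]$ of $v(z)$ times
$$[\psi(z+t-y)-\psi(z-y)]\,\omega(z+t)+\psi(z-y)\,[\omega(z+t)-\omega(z)].$$
For the first term, apply the Cauchy–Schwarz inequality with weight $f_0(z+t-y)$, use (A2), and integrate in $y$. Its squared norm is at most
$$B^2t\int h_0(z+t)\,\omega(z+t)^2v(z)^2\,dz\lesssim t\bar\kappa\|v\|_{\mathbb H}^2.$$

For the second term, put $\rho(z)=|\omega(z+t)/\omega(z)-1|\le e^2$ on $[0,D]$. Its squared norm is at most
$$B^2\Big(\sup_y\int_0^Df_0(z-y)\rho(z)^2dz\Big)\int h_0\omega^2v^2.$$
On $[0,D]$ we have $|\log\omega|\lesssim\ell$, and $\log\omega(z)-2z$ is nonincreasing. So $\log\omega$ has variation $\lesssim\ell$ on every subinterval of length at most two. For $z\le D-t$ we have $\rho(z)^2\lesssim|\log\omega(z+t)-\log\omega(z)|$, and the remaining values of $z$ form a set of measure $t$. Thus the integral of $\rho^2$ over any unit interval is $\lesssim t\ell$. The supremum above is then $\lesssim t\ell$, and (6.8) follows.

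*Step 2: approximate rank after smoothing.* Let $r=\lceil C_1\ell\rceil$, with $C_1$ large. For $0<t\le1$, let $k_t$ be the $r$-fold convolution of the uniform density on $[0,t/r]$, and set $K_t=\int k_t(u)\tau_u\,du$. By (6.8),
$$\|\mathcal L(K_t-I)\|_{\rm op}^2\lesssim t\ell\bar\kappa.\tag{6.9}$$
All the functions involved vanish on the negative axis. Hence $K_tAc=u_c\star g$ on $[0,D]$, where $u_c=k_t\star\langle c,\psi\rangle$.

The $r$th derivative of $u_c$ is bounded by $B(2r/t)^r|c|$. Cover $[0,r]$ by intervals of length $t/(2e^2)$. On each of them, replace $u_c$ by its Taylor polynomial of degree $r-1$, and replace it by zero beyond these intervals. Since $r!\ge(r/e)^r$ and $|u_c(x)|\le Be^{1-x}|c|$, the uniform error is $\lesssim e^{-r}|c|$. This bound survives convolution with $g$.

The approximation is linear in $c$ and has rank $\lesssim r^2/t$. Consequently $\mathcal LK_tW$ differs from an operator of that rank by an operator of squared Frobenius norm $\lesssim\bar\kappa\,\nu\,e^{-2r}\int\omega$. Since $\bar\kappa\nu\int\omega$ is bounded by a power of $n$, this is at most one when $C_1$ is large.

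*Step 3: summation over scales.* If an operator $G$ is within Frobenius distance $d$ of an operator of rank $q$, its singular values show that
$$\|G\|_{\rm F}^2\le q\|G\|_{\rm op}^2+d^2.$$
By Step 2 and (6.9),
$$\|\mathcal L(K_{t/2}-K_t)W\|_{\rm F}^2\lesssim\frac{r^2}t\,t\ell\bar\kappa+1\lesssim\ell^3\bar\kappa.$$
By (6.5), the same bound holds for $\mathcal LK_1W$.

Finally, $\|W\|_{\rm F}^2\le\nu\int|a|^2\omega\lesssim\nu\bar\kappa\lesssim n$. So (6.9) gives $\|\mathcal L(I-K_t)W\|_{\rm F}^2\lesssim\ell\bar\kappa$ once $t\le1/n$. Write $I$ as a telescoping sum over the $O(\ell)$ dyadic scales from $1$ down to $1/n$, and apply the triangle inequality. □

**6.2.3. Risk within a block.** We have $\mathbb E|\hat a_1-a|^2\le B^2h_0/N$. Set $\Xi=\int h_0\omega^2|\hat a_1-a|^2$. From (6.3), (6.5), (6.6), Lemma 6.1 and $n_1\le N$, we obtain
$$\mathbb E\,\Xi\lesssim\frac{n_1\lambda^2}\ell,\qquad\mathbb E\|E_2^*E_1\|_{\rm F}^2\lesssim\frac{\mathbb E\,\Xi}N\lesssim\frac{\lambda^2}\ell,\qquad\mathbb E\|E_j^*W\|_{\rm F}^2\lesssim\frac\lambda\ell.$$
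Hence, with probability $1-o(1)$,
$$\Xi\le n_1\lambda^2,\qquad\|E_2^*E_1\|_{\rm op}\le\lambda/6,\qquad\|E_j^*W\|_{\rm op}\le\sqrt\lambda/6\quad(j=1,2).\tag{6.10}$$
Condition also on values of $\hat g_1,\hat g_2$ satisfying (6.10).

Since $\hat S-S=E_1^*A+A^*E_2+E_1^*E_2$, we get $\|Q^{-1/2}(\hat S-S)Q^{-1/2}\|_{\rm op}\le1/2$. Therefore
$$\tfrac12Q\preceq\hat Q\preceq\tfrac32Q,\qquad\|Q^{1/2}(\lambda I+\hat S)^{-1}Q^{1/2}\|_{\rm op}\le2.\tag{6.11}$$

The conditional mean of $\hat b$ is $(A+E_1)^*Ac$. Let $\zeta$ be $\hat b$ minus this mean. Using $f_c\star g\le(1+B)h_0$ for the first term of $\hat b$, and Jensen's inequality for the second, we find for $u\in\ell^2$
$$\mathbb E\langle u,\zeta\rangle^2\le\frac{B+2}{n_1}\int h_0\omega^2\langle u,\hat a_1\rangle^2\lesssim\frac{\bar\kappa\langle u,Su\rangle+\Xi|u|^2}{n_1}\lesssim\lambda\langle u,Qu\rangle.$$
Moreover,
$$\hat c-c=(\lambda I+\hat S)^{-1}(\zeta-v),\qquad v=\lambda c+(A+E_1)^*E_2c,$$
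and $|Q^{-1/2}v|\le2\sqrt\lambda$ by (6.10). With (6.11), this gives $\mathbb E\langle u,Q^{1/2}(\hat c-c)\rangle^2\lesssim\lambda|u|^2$ for every $u$.

The filter $\hat\Pi$ is fixed by the conditioning. Hence
$$\mathbb E\|\hat\Pi\hat c-\Theta c\|^2\lesssim\Psi(Q,\hat\Pi)\lesssim\Psi(Q),\tag{6.12}$$
where the last inequality uses (6.11).

**6.2.4. Comparison with known noise.**

**Lemma 6.2.** *For $m\ge\nu$, one has $\Psi(Q)\lesssim(m/\nu)R_m(g)$ and $\|\Theta\|_{\rm op}^2\lesssim mR_m(g)$.*

*Proof.* Let $\mathcal I=\int a\,{}^ta/h_0$, with $0/0=0$. Consider the set of $z\le D$ at which $h_0(z)\ge1/(\nu\ell(1+z))$. On this set, $1/h_0\lesssim\omega$ by (6.2). The integral of $h_0$ over its complement is $\lesssim\log(1+D)/(\nu\ell)+D^{-p}\lesssim\lambda$. Since $|a|\le Bh_0$, we conclude that
$$\mathcal I\preceq CQ,\qquad\mathcal I\preceq B^2I.\tag{6.13}$$

Let $\Sigma$ range over the positive operators of finite rank and trace at most one. Then
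$$\Psi(Q,\Pi)=\sup_\Sigma\big\{\|(\Pi-\Theta)\Sigma^{1/2}\|_{\rm F}^2+\lambda\|\Pi Q^{-1/2}\|_{\rm F}^2\big\}.$$
The expression in braces is affine in $\Sigma$, and convex and weakly lower semicontinuous in $\Pi$. By comparison with $\Pi=0$, all minimizations may be restricted to the weakly compact convex set $\lambda\|\Pi Q^{-1/2}\|_{\rm F}^2\le\|\Theta\|_{\rm op}^2$. Apply Theorem 7.2 and solve the quadratic problem in $\Pi$. This gives
$$\Psi(Q)=\sup_\Sigma\operatorname{tr}\Big[\Theta\Sigma^{1/2}\big(I+\nu\Sigma^{1/2}Q\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\Theta^*\Big].\tag{6.14}$$

Fix $\Sigma$, of rank $d$, and identify its range with $\mathbb R^d$ through an eigenbasis. For $\xi\in[-1,1]^d$, put $c=\Sigma^{1/2}\xi/(2B)$. Then $|c|\le1/(2B)$, so $f_c\ge f_0/2$ and $c\in\mathcal C$. The Fisher information on $\xi$ in one observation is $\preceq\Sigma^{1/2}\mathcal I\Sigma^{1/2}$. By Theorem 7.3,
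$$R_m(g)\gtrsim\operatorname{tr}\Big[\Theta\Sigma^{1/2}\big(I+m\Sigma^{1/2}\mathcal I\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}\Theta^*\Big].$$
The first claim follows from (6.14) and the first bound in (6.13). The second follows from the other bound in (6.13), with $\Sigma$ of rank one. □

By (6.12), Lemma 6.2 and Markov's inequality, each block has squared error at most $\varrho^2=C(m/\nu)R_m(g)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks do so, except with probability at most $e^{-k/8}\le1/n$. In that case the selected output is within $3\varrho$ of $\Theta c$. Therefore
$$\mathbb E\|\tilde\theta-\Theta c\|^2\le9\varrho^2+4\|\Theta\|_{\rm op}^2/n\lesssim(m/\nu)R_m(g).\qquad\square$$

### 6.3. Proof of Theorem 3.2

Write $N=n_0$. Since $R_m(g)$ is nonincreasing in $m$, it suffices to prove the statement with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon$ small.

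Take $K=\lceil N^{1/(p+1)}\rceil$ if $\bar\nu=\nu_1$, and $K=\lceil\nu_2^{1/p}\rceil$ if $\bar\nu=\nu_2$. Because $N^{p/(p+1)}\le n$, both choices satisfy
$$K^{p+1}\ge N,\qquad K^p\lesssim\bar\nu,\qquad nN^2K^{p-2}\lesssim\bar\nu^4.\tag{6.15}$$
Set
$$\sigma=\frac{n^{-\varepsilon}}{\bar\nu},\qquad\alpha=\frac{n^{-\varepsilon}N}{K^{p+1}},\qquad\Delta=n^{\varepsilon/(2p)},\qquad w=n^{-\varepsilon/2}.$$

**6.3.1. The noise laws.** Fix a density $\beta\in C^\infty(\mathbb R)$ supported in $[0,1]$ and positive on $(0,1)$. Let $U$ have a fixed smooth density supported in $[1/4,1/2]$. Let $u_U$ be the uniform density on $[U,U+w]$, and $\bar\beta=\mathbb Eu_U$. Then $u_U\le\Lambda\beta$ with $\Lambda=C/w$. Each derivative of $\bar\beta$ is bounded in $\mathbb L^1$, uniformly in $w$.

Place $K$ cells at $x_j=(K+j)\Delta$, $1\le j\le K$. Independently for each $j$:

- with probability $\alpha$, the cell is a *decoy* and carries the density $N^{-1}\beta(\cdot-x_j)$;
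- otherwise it is a *peak* and carries $(\sigma/K)\,u_{U_j}(\cdot-x_j)$, where $U_j$ is an independent copy of $U$.

Let $\Gamma$ be $\beta$ plus the sum of these densities, and put $g=\Gamma/\int\Gamma$.

The expected total mass of the decoys is $n^{-\varepsilon}K^{-p}$. Let $\mathcal G$ consist of the outcomes with at least $K/2$ peaks and with decoy mass at most $n^{-3\varepsilon/4}K^{-p}$. By Markov's inequality, $\mathcal G$ has probability $1-o(1)$. For $g\in\mathcal G$,
$$g((1,\infty))\lesssim n^{-3\varepsilon/4}K^{-p}.\tag{6.16}$$
The $p$th moment of $g$ is thus at most $1+C(K\Delta)^pn^{-3\varepsilon/4}K^{-p}\le2$. Its density is at most $\max(1,\|\beta\|_\infty)$.

**6.3.2. Estimation when $g$ is known.** Fix $g\in\mathcal G$ and $f\in\mathcal F$. Let $\sigma'\ge\sigma/4$ be the total $g$-mass of the peaks. Define
$$\mathcal B=\{Y>1,\ X>\Delta/4\}\cup\{X>K\Delta/2\}.$$
We claim that $\mathbb P(\mathcal B)\lesssim n^{-\varepsilon/4}\sigma$. In case (i), this follows from the exponential tail of $f$. In case (ii), put $p'=(s-1)/2>p$. Here $\sigma\asymp n^{-\varepsilon}K^{-p}$, so Lemma 2.1 and (6.16) give
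$$\mathbb P(\mathcal B)/\sigma\lesssim n^{\varepsilon/4}\Delta^{-p'}+n^\varepsilon K^{p-p'}\lesssim n^{-\varepsilon/4}$$
for $\varepsilon$ small.

Let $m=\lceil n^{2\varepsilon}\bar\nu\rceil$ and $y_j=x_j+U_j$. Estimate the distribution function $F$ of $X$ by
$$\hat F(x)=\frac1{m\sigma'}\sum_{i=1}^m\mathbf 1\Big\{Z_i\in\bigcup_{j\text{ peak}}\big[y_j,\ y_j+\min(x,\Delta/2)\big]\Big\}.$$
Outside $\mathcal B$, the indicator equals one exactly when $Y$ lies in some peak $j$ and $X+(Y-y_j)\le x$. Here $0\le Y-y_j\le w$, and $f$ is bounded by $V$. So the bias is $\lesssim n^{-\varepsilon/4}+w$, and the variance is $\lesssim1/(m\sigma)\le n^{-\varepsilon}$. Hence
$$\sup_x\mathbb E(\hat F(x)-F(x))^2\lesssim n^{-\varepsilon/2}.$$

Let $b=\lceil n^{\varepsilon/8}\rceil$. From the increments of $\hat F$, form the histogram on $[0,b]$ with bins of length $1/b$. Since $f\in BV(V)$, its MISE is
$$\lesssim b^3n^{-\varepsilon/2}+b^{-1}+\mathbb P(X>b).$$
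This is at most $n^{-\varepsilon'}$ for some $\varepsilon'>0$ that does not depend on $\eta$.

**6.3.3. Two signals.** Fix a nonzero $\chi\in C_c^\infty(0,1)$ and an integer $d\ge1$. Put
$$r=\lceil s/2\rceil,\qquad\rho=n^{-\eta/(4r+2)},\qquad\delta(x)=\rho^{2r}\chi^{(d)}\big((x-1)/\rho\big),\qquad f_1=f_0+\delta.$$
Then $\int\delta=0$ and $|\delta|\le f_0$. By (6.1), for $u=\delta$ and for $u=e^x\delta$,
$$\sum_kk^s\langle u,\varphi_k\rangle^2\le\|\mathcal D^ru\|^2\lesssim\rho.$$
Also $e^x\delta\perp\varphi_0$. So $f_0,f_1\in\mathcal F$ in both cases.

We have $\|\delta\|^2\asymp\rho^{4r+1}$, and hence $\|\delta\|^2\ge4n^{-\eta}$. Integration by parts gives
$$\|\delta\star\beta\|_1+\|\delta\star\bar\beta\|_1\lesssim\rho^d.\tag{6.17}$$
By taking $d$ large, we make this smaller than any prescribed power of $1/n$.

**6.3.4. The signals cannot be distinguished.** Draw $g$ as above. Consider Poisson processes with intensities $2n\,f_i\star\Gamma$ and $2N\Gamma$, independent given $\Gamma$. With probability $1-o(1)$ they contain at least $n$ and $N$ points, and the original samples can then be obtained by subsampling.

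Reveal also the component of $\Gamma$ from which each point comes. Under $f_1$, replace $f_1\star\beta$ by $f_0\star\beta$ in the component $\beta$ and in the decoys. By (6.17), this changes the law by at most $2n(1+K/N)\|\delta\star\beta\|_1=o(1)$ in total variation.

Only the cells now depend on $i$. After translation they are independent, with common law
$$P_i=\alpha P_*+(1-\alpha)P_i'.$$
Here $P_*$ is the law of two independent Poisson processes with intensities $(2n/N)f_0\star\beta$ and $2\beta$, and $P'_i$ is the law of the data from a peak.

Put $t=N\sigma/K$. By (6.15), $\Lambda t\lesssim n^{-\varepsilon/2}$. At a configuration $(z_1,\dots,z_j;\,y_1,\dots,y_{j'})$, the density $q_i=dP_i'/dP_*$ equals
$$e^{(1-t)(2+2n/N)}\,t^{j+j'}\,\mathbb E_U\Big[\prod_{l\le j}\frac{f_i\star u_U}{f_0\star\beta}(z_l)\prod_{l\le j'}\frac{u_U}\beta(y_l)\Big]\le e^4(2\Lambda t)^{j+j'}.$$
We bound $\int(q_1-q_0)^2dP_*$ in three parts.

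- If $j=0$, then $q_1=q_0$.
- Configurations with $(j,j')=(1,0)$ contribute $\lesssim t^2\int(\delta\star\bar\beta)^2/(f_0\star\beta)\le\Lambda t^2\|\delta\star\bar\beta\|_1$.
- All other configurations have $j\ge1$ and $j+j'\ge2$. They contribute $\lesssim(\Lambda t)^4P_*(j\ge1)\lesssim(\Lambda t)^4n/N$.

Since $P_0\ge\alpha P_*$, (6.15) and (6.17) bound the chi-square divergence:
$$K\chi^2(P_1,P_0)\lesssim\frac{K(\Lambda t)^4n}{\alpha N}+o(1)\lesssim n^{-\varepsilon}\,\frac{nN^2K^{p-2}}{\bar\nu^4}+o(1)=o(1).$$
Thus the two mixture laws of the data are at total variation distance $o(1)$. This remains true after conditioning the prior on $\mathcal G$.

The events $\{\|\hat f-f_i\|<\|\delta\|/2\}$, $i=0,1$, are disjoint. So for some $i$ and some $g\in\mathcal G$, the corresponding event fails with probability at least $1/2-o(1)$. □

### 6.4. Proofs of the Results of Section 4

*Proof of Proposition 4.1.* Write $N=n_0$ and $J=J(g)$. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex and homogeneous of degree one, hence subadditive. For a finite measure $\mu$ and an interval $I$, put
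$$d(I)=\big(\sqrt{\mu(I)}-\sqrt{g(I)}\big)^2,\qquad\Phi(\mu)=\sup_{f\in BV(V)}H^2(f\star\mu,f\star g).$$

By the coarea formula, for almost every $u>0$ the set $\{f>u\}$ is, up to a null set, a union of $N_u$ intervals, and $\int N_u\,du\le V/2$. Cut these intervals into pieces of length at most one. The number of pieces has integral in $u$ at most $1+V/2$. Subadditivity gives
$$\Phi(\mu)\le(1+V/2)\sup_{0<l\le1}\int d\big((z-l,z]\big)\,dz.$$

Let $b=2^{-j}$ with $j\ge1$, and let $l\in(b,2b]$. Split $(z-l,z]$ at a point of $b\mathbb Z$. The last integral is then at most
$$D_j=\sum_{t\in b\mathbb Z}\xi_t,\qquad\xi_t=\int_0^{2b}\big[d((t-u,t])+d((t,t+u])\big]\,du.$$

Suppose first that $N\mu$ is a Poisson process of intensity $Ng$. For a Poisson variable $P$ of mean $m>0$, we have $(\sqrt P-\sqrt m)^2\le\min\{|P-m|,(P-m)^2/m\}$. The first two moments of this variable are therefore $\lesssim\min(1,m)$. With $w_t=\min\{1,Ng((t-2b,t+2b])\}$, it follows that
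$$\mathbb E\xi_t\lesssim bw_t/N,\qquad\mathbb E\xi_t^2\lesssim b^2w_t/N^2,\qquad\sum_tbw_t\lesssim J.$$
The variables $\xi_t$ and $\xi_{t'}$ are independent when $|t-t'|\ge4b$. Thus $\mathbb ED_j\lesssim J/N$ and $\operatorname{Var}D_j\lesssim2^{-j}J/N^2$. Consequently
$$\mathbb E\sup_jD_j\le\sup_j\mathbb ED_j+\sum_j(\operatorname{Var}D_j)^{1/2}\lesssim J/N.$$

To return to $\hat g$, realize $N\mu$ as the sum of $N$ independent Poisson processes of intensity $g$. Let the first point of the $i$th process, if it has one, be $Y'_i$. Then $\mathbb E[\mu\mid Y']=\vartheta\hat g+(1-\vartheta)g$, with $\vartheta=1-e^{-1}$. Moreover,
$$\big|\sqrt{\vartheta x+(1-\vartheta)y}-\sqrt y\big|\ge\tfrac\vartheta2\,|\sqrt x-\sqrt y|.$$
Jensen's inequality gives $\mathbb E\Phi(\hat g)\le4\vartheta^{-2}\,\mathbb E\Phi(\mu)$. □

*Proof of Theorem 4.2.* Round the noise observations down to a grid of mesh $1/((1+V)n_0)$, and let $\tilde g$ be their empirical law. For $f\in BV(V)$,
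$$H^2(f\star\tilde g,f\star\hat g)\le\|f\star\tilde g-f\star\hat g\|_1\le1/n_0.$$
Let $\epsilon$ be the supremum over $f\in BV(V)$ of the total variation distance between $(f\star\tilde g)^{\otimes n}$ and $(f\star g)^{\otimes n}$. By Proposition 4.1 and the subadditivity of $H^2$ over products,
$$\mathbb E\epsilon\lesssim\sqrt{(1+V)\,nJ(g)/n_0}.$$

The law $\tilde g$ takes countably many values. For each of them, choose a known-noise rule that is minimax within $1/n_0$, and apply it to $Z_1,\dots,Z_n$. Replacing $g$ by $\tilde g$ changes every risk by at most $\epsilon$. Given the noise sample, the maximal risk of our rule is therefore at most
$$\mathcal R_n(\tilde g)+1/n_0+\epsilon\le\mathcal R_n(g)+1/n_0+2\epsilon.$$
Take expectations. □

*Proof of Corollary 4.3.* The first assertion follows from Lemma 2.1 and Theorem 4.2. For the second, choose $\varepsilon$ in Theorem 3.2 so that $n^\varepsilon\bar\nu\le n$, and then $\eta<\varepsilon'$. Use the loss $\mathbf 1\{\|\hat f-f\|^2\ge n^{-\eta}\}$. By Markov's inequality, $\mathcal R_n(g)\le n^{\eta-\varepsilon'}\to0$ on $\mathcal G$. Every rule has maximal risk at least $1/3$ there. □

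## 7. USEFUL RESULTS

**Theorem 7.1** (Relative Vapnik–Chervonenkis inequality; [5, Theorem 5.1] applied to intervals). *Let $\hat g$ be the empirical law of $N\ge2$ independent observations from a law $g$ on $\mathbb R$. There is an absolute constant $C$ such that, with probability at least $1-1/N$, every interval $I$ satisfies*
$$\hat g(I)\le2g(I)+C\frac{\log N}N,\qquad g(I)\le2\hat g(I)+C\frac{\log N}N.$$

**Theorem 7.2** (Minimax theorem [10]). *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. Let $F:\mathcal X\times\mathcal Y\to\mathbb R$ be convex and lower semicontinuous in $x$, and concave in $y$. Then $\min_x\sup_yF=\sup_y\min_xF$.*

**Theorem 7.3** (Van Trees inequality; see [12]). *Consider $m$ independent observations from a regular model indexed by $\xi\in[-1,1]^d$, whose Fisher information is everywhere $\preceq\mathcal J$. Give $\xi$ the prior density $\prod_i\cos^2(\pi\xi_i/2)$. For every linear map $G$ from $\mathbb R^d$ to a Hilbert space and every estimator $\hat\theta$,*
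$$\mathbb E\|\hat\theta-G\xi\|^2\ge\operatorname{tr}\big[G(\pi^2I+m\mathcal J)^{-1}G^*\big].$$

The model used in Lemma 6.2 is regular: its density is affine in $\xi$ and lies between $h_0/2$ and $3h_0/2$.
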